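# Stability and Sampling of Supervised Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised optimal transport (sOT) moves as much mass as a cutoff permits and, subject to this, minimizes the cost. It is computed on grids or subsamples, and the result is read as an approximation of a plan between the underlying densities. Here we study when this reading is correct. For a convex body of allowed displacements, sOT is proved to be stable at all absolutely continuous marginals if and only if the body is strictly convex. Without strict convexity, even independent sampling can fail: if a Euclidean or sup-norm cutoff acts on $d\ge3$ coordinates and the quadratic cost involves one more, sampled sOT is inconsistent for two uniform densities. We also find which $l^1$ penalties $\gamma_n$ restore consistency for $n$ samples. They must tend to infinity and be $o(n^{2/(d+1)})$ for the Euclidean cutoff, or $o(n^{1/d})$ for the sup-norm cutoff. These conditions are sufficient, up to a logarithm in the Euclidean case $d=3$. Finally, for the Euclidean cutoff, the sOT barycenter of two densities is stable, while that of three bounded densities in the plane can be inconsistent.

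## 1. Introduction

Optimal transport (OT) between densities is usually computed after replacing them by finitely many points. For a continuous finite cost on a compact set, this is justified by a classical stability theorem: limits of optimal plans are optimal [1, Theorem 5.20].

Cang, Nie and Zhao [2] introduced supervised optimal transport (sOT) for problems in which some pairs may not be coupled, typically those beyond a cutoff distance. It first maximizes the transported mass and then minimizes the cost. They proved that on finite sets it coincides with an $l^1$ penalized problem once the penalty $\gamma$ is large, and they choose $\gamma$ by raising it until the mass stops changing. The method has been applied to spatial transcriptomics [3] and extended to the Gromov–Wasserstein setting [4]. Both the color transfer method of [2] and the solver of [4] work on subsamples.

However, the stability theorem does not cover sOT. To gain a vanishing amount of mass, sOT may rearrange a fixed fraction of the plan. The usual proof through cyclical monotonicity is also unavailable. Monotonicity implies optimality when the cost is continuous with values in $[0,\infty]$ [5], or when the forbidden set is the union of a closed set and a null set [6]. A cutoff gives a discontinuous cost with an open forbidden set, and for such costs the implication can fail [7]; see the survey [8]. The closest results for convex cutoffs concern complete transport between fixed marginals: existence of optimal maps [9], and existence of potentials and continuity of the total cost as the cutoff is rescaled [10]. Matching without replacement is known to give inconsistent estimates of treatment effects [11], but that bias is already present in the population matching. To our knowledge, it has not been asked whether discrete sOT converges to its own continuum version.

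Here we show that the answer depends on the shape of the cutoff. For strictly convex cutoffs, sOT between densities is stable under every approximation and for every continuous cost, and no other convex body has this property (Theorem 2.1). This covers the Euclidean cutoff of [2]. When the cutoff acts on a location and the cost also involves a feature, or when the cutoff is imposed coordinate by coordinate, sOT between independent samples can be inconsistent (Theorem 3.1). The penalized problem is then the better estimator, provided that its penalty is not too large, and we find the critical size of the penalty (Theorem 3.2).

We further study the sOT barycenter for the truncated quadratic cost of [2]. It is stable for two marginals. For three marginals, we exhibit a mechanism by which the sampling noise in a region of vanishing mass displaces a fixed part of the barycenter (Theorem 4.2).

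## 2. Stability of sOT

In this section, we define sOT for measures and characterize the cutoffs for which it is stable.

### 2.1. Definition of sOT for measures

All measures are finite, nonnegative and compactly supported. We write $|P|$ for the mass of $P$ and $\langle P,c\rangle=\int c\,dP$. The notation $a_n\to a$ means weak convergence, with all supports in one compact set.

Let $K\subset\mathbb R^D$ be a convex body, that is, a compact convex set with nonempty interior, and fix $z_*\in\operatorname{int}K$. The body is *strictly convex* if the midpoint of any two distinct points of $K$ is interior. A pair $(x,y)$ is *allowed* if $y-x\in K$. The cost $c:\mathbb R^D\times\mathbb R^D\to[0,\infty)$ is continuous.

Let $\mathbf U(\le a,\le b)$ be the set of measures on allowed pairs whose marginals are at most $a$ and $b$. Define

$$\theta(a,b)=\max_{P\in\mathbf U(\le a,\le b)}|P|,\qquad L_{\rm sOT}(a,b)=\min\{\langle P,c\rangle:\ P\in\mathbf U(\le a,\le b),\ |P|=\theta(a,b)\}.$$

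A minimizer is an *sOT plan*. For $0<\gamma<\infty$, a *$\gamma$-plan* is a minimizer over $\mathbf U(\le a,\le b)$ of

$$\langle P,c\rangle+\gamma\,(|a|+|b|-2|P|).$$

By an $\infty$-plan we mean an sOT plan, and penalties $\gamma_n$ may always take the value $\infty$. All extrema are attained, by weak compactness. For finitely supported measures these are the two formulations of [2]. Comparing a $\gamma$-plan $P$ with an sOT plan gives

$$0\le\theta(a,b)-|P|\le L_{\rm sOT}(a,b)/(2\gamma).\tag{2.1}$$

### 2.2. Limits of optimal plans

In this subsection, $a$ and $b$ are absolutely continuous, $a_n\to a$, $b_n\to b$, $\gamma_n\to\infty$, and $P_n$ is a $\gamma_n$-plan for $(a_n,b_n)$. We pass to a subsequence along which $P_n\to P$.

**Lemma 2.1.** *We have $P\in\mathbf U(\le a,\le b)$ and $|P|=\theta(a,b)$.*

*Proof.* The constraints are closed under weak limits. By (2.1), it remains to show that $\liminf\theta(a_n,b_n)\ge\theta(a,b)$.

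Let $Q$ be a plan of mass $\theta(a,b)$. For $0<s<1$, let $Q^s$ be its image under
$$(x,y)\mapsto((1-s)x,\ (1-s)y+sz_*),$$
and let $a^s,b^s$ be the corresponding images of $a,b$. The displacements of $Q^s$ lie in a compact subset of $\operatorname{int}K$. Hence we can partition $\mathbb R^D$ into congruent cubes so small that $F\times G$ consists of allowed pairs whenever $F,G$ are cubes with $Q^s(F\times G)>0$.

Scale down the rows, and then the columns, of the matrix $(Q^s(F\times G))_{F,G}$ until their sums are at most $a_n(F)$ and $b_n(G)$. Spread each entry proportionally to $a_n|_F\otimes b_n|_G$. This gives a plan in $\mathbf U(\le a_n,\le b_n)$, and the mass lost is at most
$$\sum_F|a^s(F)-a_n(F)|+\sum_G|b^s(G)-b_n(G)|.$$
The cube boundaries are null for $a$ and $b$, so the upper limit of this loss is at most $\|a^s-a\|_{L^1}+\|b^s-b\|_{L^1}$. This tends to zero as $s\to0$. ∎

As in partial transport [12], we record the blocked mass at an isolated point $*$. If $P$ has marginals $P^1,P^2$, set
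$$\hat P=P+(a-P^1)\otimes\delta_*+\delta_*\otimes(b-P^2),\qquad\Gamma=\operatorname{supp}\hat P,$$
and let $c=0$ on pairs involving $*$. Call $(x,y)$ *free* if $y-x\in\operatorname{int}K$, or if exactly one of $x,y$ is $*$. The free pairs form an open set.

For $p=(x,y)$ and $p'=(x',y')$ in $\Gamma$, define
$$w(p,p')=c(x,y')-c(x,y).$$
This function is bounded and continuous, and $w(p,p)=0$. If $(x,y')$ is free, we say that there is an *arc* $p\to p'$ of weight $w(p,p')$.

**Lemma 2.2.** *Every closed walk of arcs in $\Gamma$ has nonnegative total weight.*

*Proof.* Suppose that $p_1\to\dots\to p_k\to p_1$ has negative weight. The arcs and the strict inequality persist when each $p_i$ varies in a small neighborhood $O_i$. Since $\hat P_n\to\hat P$, we have $\hat P_n(O_i)>0$ for all $i$ when $n$ is large.

Let $\sigma_i$ be the normalized restriction of $\hat P_n$ to $O_i$, with marginals $\sigma_i^1,\sigma_i^2$. For small $\eta>0$, the measure
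$$\hat P_n+\eta\sum_{i\in\mathbb Z/k\mathbb Z}(\sigma_i^1\otimes\sigma_{i+1}^2-\sigma_i)$$
is nonnegative, has the same marginals as $\hat P_n$, and does not charge $(*,*)$. Its restriction to $\mathbb R^D\times\mathbb R^D$ is therefore a feasible plan with the same mass as $P_n$ and a smaller cost. This is a contradiction. ∎

Lemma 2.2 says nothing about competitors that use displacements on $\partial K$. To reach them, we use the density argument of Champion, De Pascale and Juutinen [13].

**Lemma 2.3.** *For $\hat P$-almost every $(x,y)$ with $x\ne*$, the following holds. For every $v\in\mathbb R^D$ there are $s_k\downarrow0$ and $(x_k,y_k)\in\Gamma$ with $y_k\to y$ and $x_k=x+s_kv+o(s_k)$. The same is true with the two coordinates exchanged.*

*Proof.* For each $O$ in a countable base of open sets, let $A_O$ be the set of $x\in\mathbb R^D$ such that $(x,y)\in\Gamma$ for some $y\in O$. It is $\sigma$-compact. Since $a$ is absolutely continuous, for almost every $(x,y)$ the point $x$ is a Lebesgue density point of $A_O$ for all $O\ni y$. At such a point, $\operatorname{dist}(x+sv,A_O)=o(s)$. Shrink $O$ to $y$ and take a diagonal sequence. The second statement follows in the same way, using $b$. ∎

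### 2.3. Characterization of stable cutoffs

**Theorem 2.1.** *For a convex body $K$, the following are equivalent.*

1. *$K$ is strictly convex.*
2. *For every continuous cost, all absolutely continuous $a,b$, and all $a_n\to a$, $b_n\to b$, $\gamma_n\to\infty$, every limit point of $\gamma_n$-plans for $(a_n,b_n)$ is an sOT plan for $(a,b)$.*
3. *For the cost $|x-y|^2$, all absolutely continuous $a,b$, and all $a_n\to a$, $b_n\to b$, we have $L_{\rm sOT}(a_n,b_n)\to L_{\rm sOT}(a,b)$.*

*Proof.* Statement 2 implies statement 3 by compactness. Steps I and II show that 1 implies 2, and Step III shows that 3 implies 1.

**Step I.** Let $P$ be a limit point and $Q$ an sOT plan. By Lemma 2.1, $\hat P$ and $\hat Q$ have the same marginals. Gluing gives a measure $R$ on pairs $p=(x,y)$, $p'=(x',y')$ under which $p$ and $p'$ are both distributed as $\hat P$, and $(x,y')$ is distributed as $\hat Q$. Thus
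$$\int w\,dR=\langle Q,c\rangle-\langle P,c\rangle.\tag{2.2}$$

We claim that, for $R$-almost every $(p,p')$ with $p\ne p'$, there are walks of arcs from $p$ to $p'$ with weights arbitrarily close to $w(p,p')$. If $(x,y')$ is free, a single arc suffices. Otherwise $x,y'\in\mathbb R^D$ and $z':=y'-x\in\partial K$.

We use the following consequence of strict convexity. If $\zeta\ne\zeta'$ lie in $K$, $K\ni\zeta_k\to\zeta$ and $s_k\downarrow0$, then
$$\zeta_k+s_k(\zeta'-\zeta)+o(s_k)\in\operatorname{int}K\quad\text{for large }k.\tag{2.3}$$
Indeed, this point equals $(1-2s_k)\zeta_k+2s_km_k$, where $m_k\to(\zeta+\zeta')/2\in\operatorname{int}K$.

Suppose first that $y\ne y'$. Put $z=y-x$, or $z=z_*$ if $y=*$. In both cases $z\ne z'$. Lemma 2.3 gives points $p_k=(x_k,y_k)\in\Gamma$ converging to $p$ with $x_k=x+s_k(z'-z)+o(s_k)$. Then
$$y'-x_k=z'+s_k(z-z')+o(s_k).$$
Moreover, for large $k$ either $y_k=*$ or
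$$y_k-x=(y_k-x_k)+s_k(z'-z)+o(s_k).$$
By (2.3), the pairs $(x,y_k)$ and $(x_k,y')$ are free.

Suppose next that $y=y'$, so that $x\ne x'$. Put $z=y'-x'$, or $z=z_*$ if $x'=*$. Lemma 2.3 gives $p_k=(x_k,y_k)\in\Gamma$ converging to $p'$ with $y_k=y'+s_k(z-z')+o(s_k)$. Then $y_k-x=z'+s_k(z-z')+o(s_k)$. Moreover, either $x_k=*$ or $y'-x_k=(y_k-x_k)+s_k(z'-z)+o(s_k)$. Again $(x,y_k)$ and $(x_k,y')$ are free.

In both cases $p\to p_k\to p'$ is a walk of arcs whose weight tends to $w(p,p')$. This proves the claim.

**Step II.** We apply the ergodic theorem, following an idea of Beiglböck [14]. Suppose that (2.2) is negative. Let $(p_i)_{i\ge0}$ be the stationary Markov chain in which consecutive states have law $R/|R|$.

By Birkhoff's theorem, $\sum_{l<N}w(p_l,p_{l+1})\to-\infty$ with positive probability. By Poincaré recurrence, almost surely the chain returns infinitely often to every neighborhood of every $p_i$. Fix a trajectory that has both properties and all of whose steps satisfy the claim of Step I.

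Some $i$ has $p_i\ne p_{i+1}$. Fix a walk of at most two arcs from $p_i$ to $p_{i+1}$. Since the free pairs form an open set, for infinitely many $N$ it remains a walk of arcs when its first point is replaced by $p_N$. Join $p_{i+1}$ to $p_N$ by the walks of Step I, omitting the steps with $p_l=p_{l+1}$ and keeping the total error below one. We obtain a closed walk of weight at most
$$\sum_{l=i+1}^{N-1}w(p_l,p_{l+1})+1+2\|w\|_\infty.$$
This is negative for large $N$, contrary to Lemma 2.2. Hence $P$ is an sOT plan.

**Step III.** If $K$ is not strictly convex, there are $z\in\partial K$ and $v\ne0$ with $z\pm v\in K$. Let $\xi$ be an outer normal at $z$, so that $\xi\cdot v=0$.

Let $\sigma$ be the uniform probability on a ball. Let $a$ be the average of $\sigma$ and its translate by $v$, and let $b$ be the translate of $a$ by $z$. Jensen's inequality gives $L_{\rm sOT}(a,b)=|z|^2$. Take independent points $x_i$ with law $\sigma$, and set
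$$a_n=\frac1{2n}\sum_{i\le n}(\delta_{x_{2i-1}}+\delta_{x_{2i}+v}),\qquad b_n=\frac1{2n}\sum_{i\le n}(\delta_{x_{2i-1}+z+v}+\delta_{x_{2i}+z}).$$
Almost surely $a_n\to a$, $b_n\to b$, and the numbers $\xi\cdot x_i$ are distinct.

Pairing the atoms with equal indices is allowed, so $\theta(a_n,b_n)=1$. In every plan of mass one, $\xi\cdot(y-x)$ is at most $\xi\cdot z$ and has mean $\xi\cdot z$. It is therefore constant, which forces this pairing. Hence $L_{\rm sOT}(a_n,b_n)=|z|^2+|v|^2$ for every $n$. ∎

**Remark 2.1.** Some assumption on the marginals is needed. If $a=\delta_0$ and $b=\delta_z$ with $z\in\partial K$, an arbitrarily small shift of $b$ blocks all transport.

## 3. sOT between random samples

The two approximations in Step III were built from the same points. In this section, we show that independent samples can fail as well, and we determine which penalties prevent this.

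A point of $\mathbb R^D$ now consists of a *location* in $\mathbb R^d$ and a *feature* in $\mathbb R^{D-d}$, where $3\le d<D$. A pair is allowed if the difference of its locations lies in $K_0$, which is the Euclidean unit ball or the cube $[-1,1]^d$. Since supports are compact, this is a special case of Section 2.1. Put
$$p=\begin{cases}2&\text{for the ball},\\1&\text{for the cube},\end{cases}\qquad m=d-1,\qquad\tau_n=n^{p/(m+p)}.$$
Throughout the section, $a_n$ and $b_n$ are the empirical measures of independent samples of size $n$ from probability measures $a$ and $b$. Plans are chosen measurably, and $O_P$ denotes a bound in probability.

### 3.1. Inconsistency for large $\gamma$

Let $z_0$ be a unit vector for the ball, and let $z_0=(1,\dots,1)$ for the cube. Write locations in orthonormal coordinates $(u,t)\in\mathbb R^m\times\mathbb R$, with the $t$-axis along $z_0$. Then
$$-1\le t\le-d|u|^p\quad\Longrightarrow\quad z_0+(u,t)\in K_0\quad\Longrightarrow\quad t\le-|u|^p/d.\tag{3.1}$$
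For the ball, the middle condition reads $|u|^2\le-t(2+t)$, which gives both implications. For the cube, the first condition puts all the original coordinates of $(u,t)$ in $[-2,0]$. Conversely, if these coordinates are nonpositive, then $|u|$ is at most the sum of their absolute values, which is $-t\sqrt d$.

Fix $s\in[0,1)$. We take

- $a$ to be the law of $(U,T,W)$, uniform on $[0,1]^m\times[0,1]\times[0,1]^{D-d}$;
- $b$ to be the law of $(z_0,0)+(U',T',W')$, with $(U',T',W')$ uniform on $[0,1]^m\times[s,1+s]\times[0,1]^{D-d}$;
- $c(x,y)=|x-y|^2$.

By (3.1), allowed pairs satisfy $s\le T'\le T\le1$. Thus only the parts $\{T\ge s\}$ and $\{T'\le1\}$ can be transported, and they are translates of each other. By Jensen's inequality, the unique sOT plan is this translation, and
$$\theta=1-s,\qquad L_{\rm sOT}(a,b)=\theta|z_0|^2.$$
In particular, the plan preserves the feature.

We will see that a maximum matching of the samples loses so little mass that a typical point has only boundedly many possible partners. It therefore cannot find a partner with a similar feature. The argument needs the order of the lost mass with no logarithmic error. We obtain it by a multiscale estimate of the kind used for random matchings [15, 16] and random fields [17].

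Let $I=2^\ell$ satisfy $I^{m+p}\le n<(2I)^{m+p}$. Put $N=I^m$ and $H=I^p$. Since $p\le2\le m$,
$$NH\asymp n,\qquad H\asymp\tau_n,\qquad H\le\sqrt n\le CN.\tag{3.2}$$
Constants in this subsection depend only on $d$, $D$ and $s$.

Cut $[0,1]^m\times[s,1]$ into $N$ congruent columns indexed by $\Lambda=\{1,\dots,I\}^m$, and cut each column into $H$ cells of equal height. In the coordinates $(U,T)$ and $(U',T')$, each sample has on average $\mu=\theta n/(NH)\asymp1$ points per cell.

For $f:\Lambda\to\{0,\dots,H\}$, let $S_f$ consist of the lowest $f(v)$ cells of each column $v$. Define
$$V(f)=\sum_{v\sim v'}|f(v)-f(v')|,\qquad\xi(f)=\#\{i:(U_i,T_i)\in S_f\}-\mu\sum_vf(v),$$
where the first sum is over nearest-neighbor edges. Define $\xi'$ in the same way for the second sample.

**Lemma 3.1.** *There is a random variable $Z$ with $\mathbb EZ\le C$ such that, for all $f$,*
$$|\xi(f)|+|\xi'(f)|\le ZN\,(1+V(f)/N)^{3/4}.$$

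*Proof.* It suffices to prove that, for $M=1,2,4,\dots$,
$$\mathbb E\max_{V(f)\le MN}|\xi(f)|\le CN\sqrt M\log(2M).\tag{3.3}$$
Indeed, we may then divide these maxima and those for $\xi'$ by $NM^{3/4}$, and take $Z$ to be twice their sum over $M$.

For $0\le j\le\ell$, partition $\Lambda$ into $N_j=2^{-jm}N$ dyadic cubes of side $2^j$. On each cube, let $f_j$ be the integer part of the average of $f$. Then $f_0=f$, and $f_\ell$ is constant. The discrete Poincaré inequality gives $\|f-f_j\|_1\le C2^jV(f)+N$, so
$$\|f_j-f_{j+1}\|_1\le C2^jMN.\tag{3.4}$$

Thus $f_j-f_{j+1}$ is described by an integer vector of length $N_j$ and $l^1$ norm at most $C2^jMN_j$. There are at most $(C2^jM)^{N_j}$ such vectors. The pair $(f_j,f_{j+1})$ is determined by these vectors at the levels $j,\dots,\ell-1$, together with one of the $H+1$ values of $f_\ell$. Since $\ell+1\le(j+1)N_j$, the logarithm of the number of such pairs is at most
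$$E_j=C(j+1)N_j\log(2M).$$

For each pair, $\xi(f_j)-\xi(f_{j+1})$ is a sum of independent centered variables bounded by $2$. Its variance is at most $C2^jMN$, by (3.4). Bernstein's inequality and a union bound give
$$\mathbb E\max|\xi(f_j)-\xi(f_{j+1})|\le C\big(\sqrt{2^jMNE_j}+E_j\big)\le CN\sqrt M\log(2M)\,(j+1)2^{-j(m-1)/2}.$$
This is summable in $j$ because $m\ge2$. Finally, the Dvoretzky–Kiefer–Wolfowitz inequality and (3.2) give $\mathbb E\max|\xi(f_\ell)|\le C\sqrt n\le CN$. This proves (3.3). ∎

**Lemma 3.2.** *We have $\theta(a_n,b_n)\ge\theta-O_P(1/H)$.*

*Proof.* Let $A$ be a set of points of the first sample with $T\ge s$, and let $\mathcal N(A)$ be the set of their allowed partners in the second sample. Let $f(v)$ be the index of the highest cell of column $v$ that meets $A$, or zero if there is none.

Let $f^+(v)$ be the maximum of $f$ over $v$ and its neighbors. Assigning each edge to its endpoint with the smaller value of $f$, we find
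$$\frac{V(f)}{2m}\le\sum_v(f^+-f)(v)\le V(f),\qquad\text{and hence}\qquad V(f^+)\le(2m+1)V(f).$$
Set $g=\max(f^+-\sigma,0)$, where $\sigma=1+\lceil d(m+3)/\theta\rceil$. Then $V(g)\le(2m+1)V(f)$ and $\sum g\ge\sum f+V(f)/(2m)-\sigma N$.

Points in equal or neighboring columns satisfy $d|U-U'|^p\le d(m+3)/H$, which is at most the height of $\sigma-1$ cells. By (3.1), every point of the second sample in $S_g$ belongs to $\mathcal N(A)$. Since $A$ lies in $S_f$, Lemma 3.1 gives, with $r=V(f)/N$,
$$
\begin{aligned}
|A|-|\mathcal N(A)|&\le\xi(f)-\xi'(g)+\mu\sum_v(f-g)(v)\\
&\le N\big[CZ(1+r)^{3/4}-r/C+C\big]\le CN(1+Z)^4.
\end{aligned}
$$
The first sample has $\theta n+O_P(\sqrt n)$ points with $T\ge s$. By the deficiency form of Hall's theorem, all but $CN(1+Z)^4$ of them can be matched. Divide by $n$ and use (3.2). ∎

**Theorem 3.1.** *Let $a,b,c$ be as above, and let $P_n$ be a $\gamma_n$-plan for $(a_n,b_n)$, where $\liminf\gamma_n/\tau_n>0$. For every $\eta>0$ there is $\kappa>0$ such that*
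$$\liminf_{n\to\infty}\ \mathbb P\big(\langle P_n,c\rangle\ge L_{\rm sOT}(a,b)+\kappa\big)\ge1-\eta.$$
*In particular, no subsequence of $L_{\rm sOT}(a_n,b_n)$ converges in probability to $L_{\rm sOT}(a,b)$.*

*Proof.* **Step I.** Let $n'$ be the number of indices $j$ with $T_j'\le1$. By (2.1), (3.2) and Lemma 3.2, both $|P_n|$ and $n'/n$ equal $\theta+O_P(1/H)$. The marginal constraints give
$$\int(T-T')\,dP_n\le\frac1n\sum_iT_i\mathbf 1_{T_i\ge s}-\frac1n\sum_jT_j'\mathbf 1_{T_j'\le1}+\Big(\frac{n'}n-|P_n|\Big).$$
The two averages have the same mean, so their difference is $O_P(n^{-1/2})$. Therefore
$$\int(T-T')\,dP_n=O_P(1/H).\tag{3.5}$$
The integrand is nonnegative. By Markov's inequality, there is $R$ such that, for large $n$ and with probability at least $1-\eta/2$, the pairs with $T-T'\le R/H$ carry $P_n$-mass at least $\theta/2$.

**Step II.** By (3.1), an allowed pair with $T-T'\le R/H$ has $|U-U'|\le(dR)^{1/p}/I$. The expected number of such pairs of sample points that also satisfy $|W-W'|\le\varepsilon$ is at most
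$$n^2\cdot\frac RH\cdot\Big(\frac{2(dR)^{1/p}}I\Big)^m\cdot2\varepsilon\le C_R\,\varepsilon n.$$
Each pair carries mass at most $1/n$. We can thus choose $\varepsilon>0$ so that, with probability at least $1-\eta/2$, these pairs carry mass at most $\theta/4$.

With probability at least $1-\eta$, it follows that $\int|W-W'|^2dP_n\ge\theta\varepsilon^2/4$. Finally,
$$|y-x|^2\ge|z_0|^2-2|z_0|(T-T')+|W-W'|^2.$$
Integrating and using (3.5), we obtain the result with $\kappa=\theta\varepsilon^2/8$. ∎

**Remark 3.1.** The features in this example differ by at most one in each coordinate. Hence Theorem 3.1 also applies to the plain sup-norm cutoff $K=[-1,1]^D$ with quadratic cost, for every $D\ge4$.

### 3.2. The consistent range of $\gamma$

Call a deterministic sequence $(\gamma_n)$ *consistent* if
$$|P_n|\to\theta(a,b)\quad\text{and}\quad\langle P_n,c\rangle\to L_{\rm sOT}(a,b)\qquad\text{in probability}$$
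for all compactly supported bounded probability densities $a,b$, all continuous costs, and all choices of $\gamma_n$-plans $P_n$. Put $\tau_n^*=\tau_n$, except for the ball with $d=3$, where $\tau_n^*=\tau_n/\log n$.

We use the following estimate of Han [18, Theorem 2.3 and Remark 2.4]. A *bracket* of size $\varepsilon$ consists of all sets between two nested sets whose difference has measure at most $\varepsilon$. Suppose that a class $\mathcal C$ is covered by $\exp(C\varepsilon^{-\alpha})$ brackets of size $\varepsilon$ under a probability measure $\nu$, for every $\varepsilon>0$. Then the empirical measure $\nu_n$ satisfies
$$\mathbb E\sup_{S\in\mathcal C}|\nu_n(S)-\nu(S)|\le C'\begin{cases}n^{-1/(1+\alpha)},&\alpha>1,\\n^{-1/2}\log n,&\alpha=1.\end{cases}\tag{3.6}$$
The class is countable in [18]. For a general class, take outer expectations and keep one set from each bracket of size $n^{-1/(1+\alpha)}$. By Bernstein's inequality, the resulting error has at most the order in (3.6).

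**Lemma 3.3.** *Let $\Omega\subset\mathbb R^d$ be a ball. The sets $(B+K_0)\cap\Omega$, with $B$ finite or open, are covered by $\exp(C\varepsilon^{-m/p})$ brackets of size $\varepsilon$ under Lebesgue measure.*

*Proof.* Only the part of $B$ in a fixed bounded set matters. Cover that set by finitely many balls of radius $1/2$. By taking unions of brackets, it suffices to treat a nonempty $B$ in one of these balls, which we center at the origin.

Then $B+K_0$ is star-shaped, with radial function $\rho=\sup_{x\in B}\rho_x$, where $\rho_x$ is the radial function of $x+K_0$. Since $x+K_0$ contains the ball of radius $1/2$, the functions $\rho_x$ are uniformly bounded and Lipschitz on the sphere. When $K_0$ is the ball,
$$\rho_x(e)=x\cdot e+\sqrt{1-|x|^2+(x\cdot e)^2},$$
and their second derivatives are uniformly bounded too.

In each of finitely many charts, $\rho$ is therefore bounded and Lipschitz. For the ball, it also becomes convex after adding a fixed quadratic function. On a cube in $\mathbb R^m$, the sup-norm entropy of uniformly bounded Lipschitz functions is $O(\varepsilon^{-m})$, and that of the convex ones among them is $O(\varepsilon^{-m/2})$. These are the bounds of Kolmogorov–Tikhomirov and Bronshtein [19, Theorem 2.7.1 and Corollary 2.7.10]. A uniform $\varepsilon$-approximation of $\rho$ gives a bracket of size $C\varepsilon$. ∎

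**Theorem 3.2.** *If $(\gamma_n)$ is consistent, then $\gamma_n\to\infty$ and $\gamma_n=o(\tau_n)$. Conversely, if $\gamma_n\to\infty$ and $\gamma_n=o(\tau_n^*)$, then $(\gamma_n)$ is consistent.*

*Proof.* **Step I.** If $\gamma_n\le G$ along a subsequence, take $a=b$ and $c\equiv2G+1$. Then $P_n=0$ along that subsequence, although $\theta(a,b)=1$. If $\gamma_n/\tau_n$ is bounded away from zero along a subsequence, apply Theorem 3.1 along it. This proves necessity.

**Step II.** For sufficiency, let $Q$ be an sOT plan for $(a,b)$, with mass $\theta$ and cost $L$, and fix $\eta>0$. Write $Q=\sum_lQ^l$ by restricting it to finitely many disjoint product cells, on each of which $c$ oscillates by at most $\eta$. Let $a^l,b^l$ be the marginals of $Q^l$.

Independently give each point $x$ of the first sample the label $l$ with probability $(da^l/da)(x)$, and no label with the remaining probability. Label the second sample in the same way. Let $a_n^l,b_n^l$ be the parts of $a_n,b_n$ with label $l$. Apply (3.6) to the labeled samples, with $\alpha=m/p$. On the sets of locations in Lemma 3.3, all the differences $a_n^l-a^l$ and $b_n^l-b^l$ are then bounded in absolute value by a random variable $\Delta_n$ with $\mathbb E\Delta_n\le C_\eta/\tau_n^*$.

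By the max-flow min-cut theorem, there is a finite set $A$ of locations such that
$$\theta(a_n^l,b_n^l)=a_n^l(A^c)+b_n^l(S'),\qquad S'=A+K_0.$$
Put $S=(S')^c+K_0$. Since $K_0$ is symmetric, $S$ is disjoint from $A$, and every allowed pair has its first location in $S$ or its second location in $S'$. Hence
$$\theta(a_n^l,b_n^l)\ge a_n^l(S)+b_n^l(S')\ge a^l(S)+b^l(S')-2\Delta_n\ge|Q^l|-2\Delta_n.$$
For each $l$, take a plan of maximal mass for $(a_n^l,b_n^l)$, and scale it down if its mass exceeds $|Q^l|$. The sum $Q_n$ of these plans lies in $\mathbf U(\le a_n,\le b_n)$ and satisfies
$$\langle Q_n,c\rangle\le L+\eta,\qquad\mathbb E|Q_n|\ge\theta-C_\eta/\tau_n^*.$$

**Step III.** The mean measure $\mathbb EP_n$ belongs to $\mathbf U(\le a,\le b)$, so $\mathbb E|P_n|\le\theta$. The optimality of $P_n$ gives
$$\mathbb E\langle P_n,c\rangle\le\mathbb E\langle Q_n,c\rangle+2\gamma_n(\mathbb E|P_n|-\mathbb E|Q_n|)\le L+\eta+2C_\eta\gamma_n/\tau_n^*.$$
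Thus $\limsup\mathbb E\langle P_n,c\rangle\le L$. By Lemma 2.1, almost surely $|P_n|\to\theta$ and $\liminf\langle P_n,c\rangle\ge L$. The costs are bounded, so these facts imply $\mathbb E|\langle P_n,c\rangle-L|\to0$. ∎

## 4. sOT barycenter

We now use the quadratic cost with Euclidean cutoff one on all coordinates. Let $\lambda_1,\dots,\lambda_J$ be positive weights with sum one. Consider the measures $\Pi$ on tuples $(x,y_1,\dots,y_J)$ with all $|x-y_j|\le1$, whose $y_j$-marginals are at most $b_j$. Among those of maximal mass, minimize
$$\int\sum_j\lambda_j|x-y_j|^2\,d\Pi.$$
The $x$-marginal of a minimizer is an *sOT barycenter*. By gluing the $J$ plans along their common marginal, this is the definition of [2], with the support of the barycenter left free.

### 4.1. Two marginals

**Theorem 4.1.** *Let $b_1,b_2$ be absolutely continuous, and let $b_j^n\to b_j$. Every limit point of sOT barycenters of $(b_1^n,b_2^n)$ is an sOT barycenter of $(b_1,b_2)$.*

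*Proof.* A pair $(y_1,y_2)$ has an admissible center if and only if $r=|y_1-y_2|\le2$. The best center $x(y_1,y_2)$ is unique. It lies on the segment $[y_1,y_2]$, and its distance from $y_1$ is the point of $[r-1,1]$ nearest to $\lambda_2r$. In particular, it is continuous.

The barycenters are therefore the images under this map of the sOT plans for a continuous cost, with $K$ the ball of radius $2$. Apply Theorem 2.1. ∎

### 4.2. An amplification mechanism for three marginals

We construct a chain of stages in the plane, in which a surplus at one stage can be transported only by passing twice that amount to the preceding stage.

Let $\delta>0$ be small. Put $D_k=\delta(0.99)^k$, $v_1=0$ and $v_{k+1}=v_k+20D_k$. For $k\ge1$, write
$$Y_k(\mu,\omega)=\big(v_k+2\mu D_k,\ 1-(\mu^2+\omega^2)D_k^2\big),$$
and define the sites
$$\alpha_k=(v_k,-1),\qquad\beta_k=Y_k(5,4),\qquad\rho_k=Y_k(2,\tfrac12),\qquad\rho_k'=Y_k(4,\tfrac12).$$
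For $k=0$, let
$$\alpha_0=\beta_0=(-2+\delta^2,-1),\qquad\rho_0=\rho_0'=\alpha_0-(\tfrac32,0).$$

Surround each site of index $k$ by a disc of radius $D_k^2/100$. With $u_k=0.9^k$, spread the following masses uniformly on these discs, for all $k\ge0$:

- $b_1$ has mass $1$ at $\alpha_0$ and mass $2u_k$ at $\alpha_k$ for $k\ge1$;
- $b_2$ has mass $u_k$ at $\beta_k$ and mass $2u_k$ at $\rho_k$;
- $b_3$ has mass $u_k$ at $\beta_k$ and mass $2u_k$ at $\rho_k'$.

The total masses are $19$, $30$ and $30$. The supports are compact, and the densities are bounded because $0.9<0.99^4$.

The *type* of a triple $(y_1,y_2,y_3)$ is the list of the sites whose discs contain its points. The triple is *admissible* if it lies in a closed unit disc.

**Lemma 4.1.** *For small $\delta$, every triple of one of the types*
$$(\alpha_k,\rho_k,\beta_k),\quad(\alpha_k,\beta_k,\rho_k'),\quad(\alpha_{k+1},\beta_k,\beta_k)\quad(k\ge0),\qquad(\alpha_0,\rho_0,\rho_0'),\quad(\alpha_0,\beta_0,\beta_0)$$
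*is admissible. Any other admissible triple has type $(\alpha_k,\beta_k,\beta_k)$ for some $k\ge1$.*

*Proof.* All the discs of index zero fit in one unit disc, and so do those of $\beta_0$ and $\alpha_1$. In every other case, a disc of index zero and a disc of positive index are more than $2$ apart. This settles the triples that involve index zero.

Suppose that a point with abscissa $t$ is within distance one of the discs at $\alpha_i$ and at $Y_k(\mu,\omega)$, where $i,k\ge1$. Its squared distances to the two sites have sum at most $2+0.03(D_i^2+D_k^2)$. The vertical parts contribute at least $2-2(\mu^2+\omega^2)D_k^2$. Therefore
$$(t-v_i)^2+(t-v_k-2\mu D_k)^2\le2(\mu^2+\omega^2)D_k^2+0.03(D_i^2+D_k^2).\tag{4.1}$$
The left side is at least half the squared horizontal distance between the sites. We distinguish three cases.

- If $i<k$ or $i\ge k+2$, the left side is at least $200\max(D_i,D_k)^2$, and (4.1) fails.
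- If $i=k+1$, then (4.1) fails for $\rho_k$ and $\rho_k'$, since their horizontal distances from $\alpha_i$ are at least $12D_k$. For $\beta_k$ it gives $|t-v_{k+1}+5D_k|\le\sqrt{16.03}\,D_k$, so $t<v_{k+1}$.
- If $i=k$, it gives $|t-v_k-\mu D_k|\le\sqrt{\omega^2+0.03}\,D_k$. Thus $(t-v_k)/D_k$ is positive for $\beta_k$, lies in $(1,3)$ for $\rho_k$, and lies in $(3,5)$ for $\rho_k'$.

Consequently, a triple containing $\alpha_k$ cannot combine $\beta_{k-1}$ with $\beta_k$, $\rho_k$ or $\rho_k'$, and cannot combine $\rho_k$ with $\rho_k'$. This proves the last assertion.

For the first three types with $k\ge1$, take respectively $t=v_k+2D_k$, $t=v_k+4D_k$ and $t=v_{k+1}-5D_k$. Let $v$ be the abscissa of the $\alpha$-site, and put
$$x=\big(t,\ -\tfrac12(t-v)^2-\tfrac18D_k^2\big).$$
Up to errors $O(D_k^4)$, the squared distance from $x$ to the $\alpha$-site is $1-D_k^2/4$, and that to $Y_k(\mu,\omega)$ is
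$$1+(t-v)^2+(t-v_k-2\mu D_k)^2-2(\mu^2+\omega^2)D_k^2+D_k^2/4.$$
In each case this is at most $1-D_k^2/4$. For small $\delta$, the three sites are thus within $1-D_k^2/10$ of $x$, and their discs are within distance one. ∎

**Theorem 4.2.** *Fix positive weights $\lambda_1,\lambda_2,\lambda_3$ and a sufficiently small $\delta$. Let $b_j^n$ be $|b_j|$ times the empirical measure of $n$ independent points with law $b_j/|b_j|$, the three samples being independent. Let $O$ be the open disc of radius $2/5$ about $\alpha_0$.*

*Every sOT barycenter of $(b_1,b_2,b_3)$ gives $O$ mass at least $1/2$. With probability tending to one, every sOT barycenter of $(b_1^n,b_2^n,b_3^n)$ gives $O$ mass zero.*

*Proof.* **Step I.** We first treat the densities. Put mass $1$ on the type $(\alpha_0,\beta_0,\beta_0)$, with center $\alpha_0$. For $k\ge1$, put mass $u_k$ on each of $(\alpha_k,\rho_k,\beta_k)$ and $(\alpha_k,\beta_k,\rho_k')$. This plan uses all of $b_1$ and costs at most $18+\delta^4$.

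In an admissible triple containing $\alpha_k$ with $k\ge1$, both $|y_1-y_2|$ and $|y_1-y_3|$ are at least $2-C\delta^2$. All three points are then at distance at least $1-C\delta^2$ from the center. Every optimal plan gives these triples mass $18$. Its triples containing $\alpha_0$ therefore have mass one and total cost at most $C\delta^2$. By Markov's inequality, their centers put mass at least $1-C\delta^2/\lambda_1\ge1/2$ in $O$.

**Step II.** Let $A_k$ be the mass of $b_1^n$ at $\alpha_k$, and let $B_k,B_k'$ be the masses of $b_2^n,b_3^n$ at $\beta_k$. Define the centered variables
$$\xi_k=A_k-B_k-B_k',\qquad S_k=\sum_{j=1}^k2^{j-1}\xi_j\qquad(k\ge1),$$
and put $k_n=\lceil\log_2n\rceil$. We claim that the following hold with probability tending to one:

(a) for each of the three samples, the mass at every site of index at most $2k_n$ is within $1\%$ of its mean;

(b) $S_k>2$ for some $k\le2k_n$.

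Since $nu_{2k_n}\to\infty$, statement (a) follows from Chebyshev's inequality and a union bound.

For (b), write $nS_k$ as the sum of the independent contributions of the $3n$ sample points. Each contribution is $O(2^k)$, has second moment of order $3.6^k$, and has mean $O(1.8^k)$. Hence $\operatorname{Var}S_k\asymp3.6^k/n$ for large $k$, and this tends to infinity for $k\ge k_n$. If a point contributes to $S_k$, it contributes the same amount to $S_l$ for all $l>k$. It follows that
$$|\operatorname{Corr}(S_k,S_l)|\le C\big(3.6^{-(l-k)/2}+0.9^{(k+l)/2}\big).$$
After normalizing $S_k$ to variance one, its summands are $O((nu_k)^{-1/2})$, which tends to zero for $k\le2k_n$.

Fix an integer $r$. By the Lindeberg central limit theorem, the normalized $S_k$ at the indices $k_n+\lfloor ik_n/r\rfloor$, $1\le i\le r$, converge to independent standard normal variables. The probability that (b) fails thus has upper limit at most $2^{-r}$. Since $r$ is arbitrary, the claim follows.

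**Step III.** Assume (a) and (b), and take any plan of maximal mass for the samples. Let $h_j$ be its mass on the type $(\alpha_{j+1},\beta_j,\beta_j)$, so that $h_j\le1.01u_j$. We show that
$$h_0=\min(B_0,B_0').\tag{4.2}$$

Let $j\ge1$. By Lemma 4.1, a triple containing $\alpha_j$ either contributes to $h_{j-1}$ or uses one of the two masses at $\beta_j$. If the mass at $\alpha_j$ is fully transported, then
$$A_j-h_{j-1}\le(B_j-h_j)+(B_j'-h_j),\qquad\text{that is,}\qquad h_{j-1}\ge\xi_j+2h_j.\tag{4.3}$$
If this held for all $1\le j\le2k_n$, iteration and (b) would give $h_0>2$, which is impossible. So there is a first index $k\in[1,2k_n]$ at which $\alpha_k$ is not fully transported.

For $1\le j<k$, (a) and (4.3) give
$$h_j\le\tfrac12(1.01u_{j-1}+0.04u_j)<0.6u_j<\min(B_j,B_j'),\qquad h_{j-1}\le1.01u_{j-1}<A_j.$$
Suppose that (4.2) fails. For small $\eta>0$, set
$$\tilde h_j=h_j+2^{k-1-j}\eta\qquad(0\le j<k).$$
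The strict inequalities above persist, and $\tilde h_0<\min(B_0,B_0')$. Inequality (4.3) also persists for $1\le j<k$, because $\tilde h_{j-1}-2\tilde h_j=h_{j-1}-2h_j$.

Keep the triples all of whose sites have index at least $k$, and rebuild the rest of the plan as follows.

- Put mass $\tilde h_j$ on the type $(\alpha_{j+1},\beta_j,\beta_j)$, for $0\le j<k$. The unused mass at $\alpha_k$ permits this when $\eta$ is small.
- For $1\le j<k$, divide the remaining mass $A_j-\tilde h_{j-1}$ between $(\alpha_j,\beta_j,\rho_j')$ and $(\alpha_j,\rho_j,\beta_j)$. There is enough mass at $\beta_j$ by (4.3), and at $\rho_j,\rho_j'$ by (a).
- Put all of $A_0$ on the type $(\alpha_0,\rho_0,\rho_0')$, which is possible by (a).

All these triples are admissible by Lemma 4.1. The new plan uses all the mass at $\alpha_0,\dots,\alpha_{k-1}$, and $\eta$ more than before at $\alpha_k$. This contradicts maximality and proves (4.2).

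**Step IV.** By (4.2), one of the two masses at $\beta_0$ is used entirely with $\alpha_1$. Every triple containing $\alpha_0$ therefore contains $\rho_0$ or $\rho_0'$, and its center is at distance at least $1/2-\delta^2/100$ from $\alpha_0$. Every other triple contains some $\alpha_k$ with $k\ge1$, and its center is at distance at least $1-2\delta^2$ from $\alpha_0$. Hence no center lies in $O$. ∎

## 5. Conclusion and Discussion

In this work, we studied whether discrete sOT approximates sOT between densities. For two marginals and a strictly convex cutoff it always does, and the penalty may be taken as large as one likes. For the cutoffs of Section 3, raising the penalty until the transported mass is maximal can give the wrong answer. The last $O(1/\tau_n)$ of mass is then gained at a cost of order one, and a diverging penalty below the scale $\tau_n^*$ avoids this. For barycenters of three marginals, even the Euclidean cutoff does not ensure consistency.

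Several questions remain open. Theorem 3.2 leaves a factor $\log n$ for the Euclidean cutoff with $d=3$. We have not decided whether sampled sOT is always consistent when the cutoff acts on one or two coordinates and the cost involves further features. The planar case is critical for our method, since the series in Lemma 3.1 then diverges. Our counterexamples use exact balances between the masses of the marginals, and we do not claim that failure is generic. Finally, it would be useful to know how the consistent range of $\gamma_n$ changes under the entropic regularization used in [2].

## References

1. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
2. Z. Cang, Q. Nie, Y. Zhao, Supervised optimal transport, *SIAM J. Appl. Math.* 82 (2022); arXiv:2206.13410.
3. Z. Cang et al., Screening cell–cell communication in spatial transcriptomics via collective optimal transport, *Nature Methods* 20 (2023).
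4. Z. Cang, Y. Wu, Y. Zhao, Supervised Gromov–Wasserstein optimal transport, arXiv:2401.06266.
5. A. Pratelli, On the sufficiency of $c$-cyclical monotonicity for optimality of transport plans, *Math. Z.* 258 (2008).
6. M. Beiglböck, M. Goldstern, G. Maresch, W. Schachermayer, Optimal and better transport plans, *J. Funct. Anal.* 256 (2009).
7. L. Ambrosio, A. Pratelli, Existence and stability results in the $L^1$ theory of optimal transportation, in *Lecture Notes in Math.* 1813, Springer, 2003.
8. L. De Pascale, A. Kausamo, K. Wyczesany, 60 years of cyclic monotonicity: a survey, arXiv:2308.07682.
9. C. Jimenez, F. Santambrogio, Optimal transportation for a quadratic cost with convex constraints and applications, *J. Math. Pures Appl.* 98 (2012).
10. J. Bertrand, A. Pratelli, M. Puel, Kantorovich potentials and continuity of total cost for relativistic cost functions, *J. Math. Pures Appl.* 110 (2018).
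11. F. Sävje, On the inconsistency of matching without replacement, *Biometrika* 109 (2022).
12. L. Caffarelli, R. McCann, Free boundaries in optimal transport and Monge–Ampère obstacle problems, *Ann. of Math.* 171 (2010).
13. T. Champion, L. De Pascale, P. Juutinen, The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps, *SIAM J. Math. Anal.* 40 (2008).
14. M. Beiglböck, Cyclical monotonicity and the ergodic theorem, *Ergodic Theory Dynam. Systems* 35 (2015).
15. R. Karp, M. Luby, A. Marchetti-Spaccamela, A probabilistic analysis of multidimensional bin packing problems, *Proc. 16th ACM STOC* (1984).
16. P. Shor, J. Yukich, Minimax grid matching and empirical measures, *Ann. Probab.* 19 (1991).
17. D. Fisher, J. Fröhlich, T. Spencer, The Ising model in a random magnetic field, *J. Stat. Phys.* 34 (1984).
18. Q. Han, Set structured global empirical risk minimizers are rate optimal in general dimensions, *Ann. Statist.* 49 (2021); arXiv:1905.12823.
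19. A. van der Vaart, J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
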